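# Tuning HEDE near interpolation: A sharp logarithmic cutoff for the degrees of freedom of the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEDE (Song, Lin and Sur, 2024) estimates heritability from an ensemble of the debiased Lasso and the debiased ridge, tuned by minimizing an estimated variance. It discards every Lasso fit with more than $n/2$ nonzero coefficients. We ask how much of the Lasso path really has to be discarded. Take a Gaussian design with $p/n\to\delta>1$, and search over the fits that leave at least $K_n$ residual degrees of freedom. We prove that HEDE is consistent in every such model if and only if $K_n/\log n\to\infty$. Without a cutoff it can fail completely: for a pure noise trait with $p=2n$, it reports heritability one. These results follow from an extreme value law for generalized cross-validation (GCV). If $K_n/\log n\to c$, the smallest ratio of GCV to prediction risk along the path tends to $x^2$, where $x\le 1$ solves $x-1-\log x=1/(2c)$. The main step is a chaos theorem, by which the residual spaces of Lasso fits at very close penalties are nearly orthogonal.

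## 1 Introduction

Heritability, the share of a trait's variance explained by additive genetic effects, usually has to be estimated from more markers $p$ than individuals $n$. Song, Lin and Sur (2024) proposed the fixed effects estimator HEDE for this problem. It averages a debiased Lasso with a debiased ridge and subtracts an estimated variance from the squared norm of the average. The weight and the two penalties are chosen to minimize that same variance estimate. For the Lasso alone, this criterion is GCV.

Debiasing divides by the residual degrees of freedom $k_\lambda=n-\|\hat\beta_L(\lambda)\|_0$, which fall to zero at the end of the path. The theory of HEDE avoids this region through a lower bound on the penalty, and its implementation drops the fits with $k_\lambda<n/2$. The authors attribute these restrictions to proof technique and solver accuracy (their Section A.2). We ask whether a cutoff is still needed when the path is computed exactly, and how large it must be.

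Existing theory does not decide the question. The uniform guarantees of Miolane and Montanari (2021), Celentano, Montanari and Wei (2023), and Song, Lin and Sur keep the penalty away from zero, so that $k_\lambda$ is of order $n$. The recent study of cross-validated penalties in arXiv:2612.48699 also tunes over a compact subset of $(0,\infty)$. The Lasso bounds of Bellec (2023) concern a fixed penalty with $k_\lambda/n$ bounded below. Other estimators give conflicting hints. GCV for ridge regression is uniformly consistent through the interpolation point (Patil et al., 2021), while GCV for splines can select an interpolant in small samples (Wahba and Wang, 1995).

We show that a cutoff is needed, that its critical order is $\log n$, and that there is a sharp constant at this order. The informal reason is as follows. Near interpolation, $k_\lambda$ has Poisson-type tails, so it reaches a level $K$ from a mean of $xK$ with probability about $e^{-K(x-1-\log x)}$. When it does, GCV is too small by the factor $x^2$. The path offers about $\sqrt n$ nearly independent chances for this to happen, although the fitted vector hardly moves. The two effects balance when $K(x-1-\log x)=\frac12\log n$. Most of our work goes into proving that $\sqrt n$ is the right number of chances.

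Sections 2 and 3 describe the model and the method. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Problem Setup

We observe $X\in\mathbb R^{n\times p}$ and
$$y=X\beta+\epsilon ,$$
where $\beta$ is deterministic and the noise has variance $\sigma^2$. The entries of $X$ have variance $1/n$. This differs from the scaling of Song, Lin and Sur by a factor $\sqrt n$ and leaves their penalties unchanged. The genetic variance and the heritability are
$$Q=\lim\|\beta\|^2/n,\qquad h^2=Q/(Q+\sigma^2).$$

## 3 Methodology: HEDE with a Degrees-of-Freedom Cutoff

### 3.1 The debiased ensemble

Let $\hat\beta_L$ and $\hat\beta_R$ minimize $\frac12\|y-Xb\|^2$ plus $\lambda\|b\|_1$ and plus $\frac{\lambda_R}2\|b\|^2$, respectively. Put $k_R=\lambda_R\operatorname{tr}(XX^\top+\lambda_RI)^{-1}$ and define
$$\hat u_L=\frac n{k_\lambda}(y-X\hat\beta_L),\qquad \hat u_R=\frac n{k_R}(y-X\hat\beta_R).$$
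The debiased estimators are $\hat\beta^d_L=\hat\beta_L+X^\top\hat u_L$ and $\hat\beta^d_R=\hat\beta_R+X^\top\hat u_R$. The GCV score of the Lasso is $\hat\tau_L^2=\|\hat u_L\|^2/n$. For a weight $\alpha\in[0,1]$, set
$$\hat\tau_C^2=\frac{\|\alpha\hat u_L+(1-\alpha)\hat u_R\|^2}{n},\qquad 
\hat Q=\frac{\|\alpha\hat\beta_L^d+(1-\alpha)\hat\beta_R^d\|^2-p\hat\tau_C^2}{n}.$$
The estimate $\hat h^2_{\alpha,\lambda,\lambda_R}$ is $\hat Q$ divided by the sample variance of $y$, clipped to $[0,1]$.

### 3.2 Tuning with a cutoff

Fix $0<\lambda_{\min}<\lambda_{\max}$ and integers $1\le K_n=o(n)$. The ridge penalty ranges over $[\lambda_{\min},\lambda_{\max}]$, and the Lasso penalty ranges over
$$\Lambda_n=\{\lambda\in(0,\lambda_{\max}]:k_\lambda\ge K_n\}.$$
HEDE selects $(\hat\alpha,\hat\lambda,\hat\lambda_R)$ to minimize $\hat\tau_C^2$, up to $o_P(1)$, and returns the corresponding estimate $\hat h^2$. The choice $K_n=1$ removes only the fits for which debiasing is undefined.

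## 4 Theoretical Properties

**Assumption 1.**

(i) The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and $p/n\to\delta\in(1,\infty)$.

(ii) The noise $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, and $\sigma>0$.

(iii) The empirical law of the entries of $\beta$ has bounded fourth moment and converges weakly to the law of a variable $B$.

We first recall what is known away from interpolation. Let $\eta(\cdot\,;\theta)$ be soft thresholding, and let $G\sim\mathcal N(0,1)$ be independent of $B$. For $\lambda>0$, let $(\tau_\lambda,\theta_\lambda)$ be the unique positive solution of
$$\tau^2=\sigma^2+\delta\,\mathbb E[\eta(B+\tau G;\theta)-B]^2,\qquad \lambda=\theta\,[1-\delta\,\mathbb P(|B+\tau G|>\theta)].\tag{1}$$
It is continuous in $\lambda$. Write $\eta_\lambda=\eta(B+\tau_\lambda G;\theta_\lambda)$. For the ridge, let $\kappa\in(0,1/\delta)$ solve $\kappa\lambda_R=(1-\kappa)(1-\delta\kappa)$. The joint fixed point equations of Celentano and Montanari (2021) then have the solution
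$$\tau_R^2=\frac{\sigma^2+(1-\kappa)^2Q}{1-\delta\kappa^2},\qquad 
\tau_{LR}=\frac{\sigma^2+(1-\kappa)\delta\,\mathbb E[B(B-\eta_\lambda)]}{1-\kappa(1-\lambda/\theta_\lambda)}.$$
Both are at least $\sigma^2$. For the second, note that $b\mapsto b-\mathbb E\eta(b+\tau G;\theta)$ is odd and nondecreasing.

For every $\lambda_0>0$, the following limits hold in probability, uniformly in $\lambda\in[\lambda_0,\lambda_{\max}]$, $\lambda_R$ and $\alpha$:
$$\frac{k_\lambda}n\to\frac\lambda{\theta_\lambda},\qquad \hat\tau_L\to\tau_\lambda,\qquad \sigma^2+\frac{\|\hat\beta_L-\beta\|^2}n\to\tau_\lambda^2,\qquad \frac{\|\hat\beta_L\|^2}n\to\delta\,\mathbb E\eta_\lambda^2,\tag{2}$$
$$\hat Q\to Q,\qquad \frac{\beta^\top\hat\beta_R^d}n\to Q,\qquad \frac{\|\hat u_R\|^2}n\to\tau_R^2,\qquad \frac{\hat u_L^\top\hat u_R}n\to\tau_{LR}.\tag{3}$$
Display (2) is from Miolane and Montanari (2021, Theorems 3.1, 3.2 and F.1 of the arXiv version). Its third limit identifies $\tau_\lambda^2$ as the prediction risk. Display (3) is from Song, Lin and Sur (2024, Proposition 4.2 and Theorems 4.3 and F.1).

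As $\lambda\downarrow0$, the pair $(\tau_\lambda,\theta_\lambda)$ has a positive finite limit $(\tau_0,\theta_0)$, which solves (1) with $\lambda=0$ (Lemma B.3). It describes the minimum $\ell_1$-norm interpolator, whose risk was studied by Li and Wei (2021). Put $Q_0=\delta\,\mathbb E\eta_0^2$.

We now define the critical constant. Let
$$\mathcal I(x)=x-1-\log x,\qquad F(s,\alpha,\lambda,\lambda_R)=s^2\tau_\lambda^2+2s(1-\alpha)\tau_{LR}+(1-\alpha)^2\tau_R^2 .$$
The best true ensemble variance is $\Psi_*=\min F(\alpha,\alpha,\lambda,\lambda_R)$, where the minimum is over $\alpha$, $\lambda_R$ and $\lambda\in[0,\lambda_{\max}]$. If $\hat u_L$ is shrunk by a factor $x$ at the end of the path, the best apparent variance there is $\Psi(x)=\min_{\alpha,\lambda_R}F(\alpha x,\alpha,0,\lambda_R)$. This function is continuous and nondecreasing, with $\Psi(0)=0$ and $\Psi(1)\ge\Psi_*\ge\sigma^2$. Set
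$$x_*=\min\{x\ge 0:\Psi(x)\ge\Psi_*\}\in(0,1],\qquad c_*=\frac1{2\mathcal I(x_*)}\in(0,\infty].$$

**Theorem 4.1.** *Suppose that Assumption 1 holds and $K_n/\log n\to c\in[0,\infty]$.*

*(i) If $c=\infty$, then $\sup_{\alpha,\ \lambda\in\Lambda_n,\ \lambda_R}|\hat h^2_{\alpha,\lambda,\lambda_R}-h^2|\xrightarrow{P}0$.*

*(ii) If $c>c_*$, then $\hat h^2\xrightarrow{P}h^2$.*

*(iii) If $c<c_*$, then $\hat\lambda\xrightarrow{P}0$. If also $Q_0>Q$, as is always the case when $h^2=0$, then $\mathbb P(\hat h^2>h^2+\gamma)\to1$ for some $\gamma>0$.*

*(iv) If $c=0$, then $\hat h^2\xrightarrow{P}\min\{1,Q_0/(Q+\sigma^2)\}$.*

**Corollary 4.1.** *HEDE is consistent in every model satisfying Assumption 1 if and only if $K_n/\log n\to\infty$.*

The failure in (iv) can be severe. For $\beta=0$, equation (1) gives
$$Q_0=\tau_0^2-\sigma^2,\qquad \sigma^2/\tau_0^2=1-\mathbb E\big[(|G|-a)^2\,\big|\,|G|>a\big],\qquad \mathbb P(|G|>a)=1/\delta.\tag{4}$$
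A trait with no genetic component is therefore assigned heritability $1$ when $\delta=2$, and about $0.45$ when $\delta=10$.

Theorem 4.1 rests on the following law for the Lasso alone. Let $x_c\in(0,1)$ solve $\mathcal I(x_c)=1/(2c)$, and put $x_0=0$ and $x_\infty=1$. Let $\tau_*=\min_{0\le\lambda\le\lambda_{\max}}\tau_\lambda$.

**Theorem 4.2.** *Under the conditions of Theorem 4.1,*
$$\min_{\lambda\in\Lambda_n}\frac{\hat\tau_L(\lambda)}{\tau_\lambda}\xrightarrow{P}x_c,\qquad \min_{\lambda\in\Lambda_n}\hat\tau_L(\lambda)\xrightarrow{P}\min\{x_c\tau_0,\tau_*\}.$$
*If $c=\infty$, then $\hat\tau_L/\tau_\lambda\to1$ in probability, uniformly on $\Lambda_n$. The prediction risk of the Lasso tuned by GCV over $\Lambda_n$ converges in probability to $\tau_*^2$ if $x_c\tau_0>\tau_*$, and to $\tau_0^2$ if $x_c\tau_0<\tau_*$.*

Results at a single penalty cannot show that the value $x_c$ is reached. For that we need the joint behavior at two penalties. Let $P_\lambda$ be the projection onto the orthogonal complement of the active columns, and let $g(\lambda)=\|y-X\hat\beta_L(\lambda)\|^2/\lambda^2$. The function $g$ is nonincreasing, and we use it to measure distance along the path.

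**Theorem 4.3 (Chaos of the residual space).** *Suppose that Assumption 1 holds, and fix $\varepsilon\in(0,1/2)$ and $D>0$. Uniformly over deterministic $0<\lambda_1<\lambda_2\le(\log n)^2/n$, with probability $1-O(n^{-D})$,*
$$n^{-1/2+\varepsilon}\le g(\lambda_1)-g(\lambda_2)\le n^{1-\varepsilon}\quad\Longrightarrow\quad \operatorname{tr}(P_{\lambda_1}P_{\lambda_2})\le n^{-\varepsilon/2}.$$

Several of our tools have earlier sources. The change of measure in Lemma B.1 is a relative of the Gaussian Steiner formula of McCoy and Tropp (2014) and of the second order Stein identity of Bellec and Zhang (2021). Obtaining an exact density from the Lasso optimality conditions is the idea of Zhou (2014) and Tian Harris et al. (2016). We apply it to the design matrix and at two penalties together. Lemma B.4 is a Kac–Rice bound. To our knowledge, the three theorems above are new.

## 5 Discussion

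The cutoff in HEDE has a statistical role that better solvers would not remove. The default $K_n=n/2$ is safe, and far smaller values such as $(\log n)^2$ are asymptotically safe too. No fixed multiple of $\log n$ works in all models.

Our failure results concern minimization over the exact path, as computed by LARS. On a coarse grid Theorem 4.1(i) still applies, but a smaller cutoff may suffice. We do not treat the boundary case $c=c_*$, and we have not studied finite samples numerically. The proofs use Gaussianity throughout, so it remains open whether the same constant holds for discrete genotypes.

## A Proof Notations and Conventions

Constants $C$ do not depend on $n$ or on the penalties, and $n$ is large. We write $a\lesssim b$ for $a\le(\log n)^Cb$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in the deterministic penalties involved.

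At a penalty $\lambda$, let $b=\hat\beta_L$ have support $S$, and put
$$w=b-\beta,\qquad r=y-Xb,\qquad v=r/\lambda,\qquad z=X^\top v,\qquad \mathcal K=(b,v,z).$$
We add a subscript $\lambda$, or $\ell$ for $\lambda_\ell$, when needed. The columns of $X$ are $X_i$, and $\Pi_E$ is the projection onto a subspace $E$. Since $\epsilon=Xw+\lambda v$, the quantity
$$\mu=\epsilon^\top r/\sigma^2=\lambda(z^\top w+\lambda\|v\|^2)/\sigma^2\tag{5}$$
is a function of $\mathcal K$.

The following standard facts hold almost surely (Efron et al., 2004; Tibshirani and Taylor, 2012). The path is unique, continuous and piecewise linear, and $X_S$ has full column rank. The vector $v$ is the projection of $y/\lambda$ onto $\mathcal P=\{v:\|X^\top v\|_\infty\le1\}$. We have $z_S=\operatorname{sign}(b_S)$, and at a fixed $\lambda$ we have $|z_i|<1$ off $S$. Because $\mathcal P$ is a simple polytope and $y$ has a density, the support changes by one index at a time, and $k_\lambda=0$ for all small $\lambda$. Between knots, with dots denoting derivatives in $\lambda$,
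$$\partial r/\partial y=P,\qquad \dot b_S=-X_S^+v,\qquad \dot v=-Pv/\lambda,\qquad \dot g=-2\|Pv\|^2/\lambda.\tag{6}$$

For $\lambda_1<\lambda_2$ and $d=v_1-v_2$, the projection inequalities give $v_1^\top d\le y^\top d/\lambda_1$ and $y^\top d/\lambda_2\le v_2^\top d$. Together they imply $y^\top d\ge0$, and then $v_2^\top d\ge0$. Hence
$$\|v_1-v_2\|^2\le g(\lambda_1)-g(\lambda_2).\tag{7}$$
The radius of $\mathcal P$ is at most $\sqrt p\,\|X^+\|$, and $\mathbb E\|X^+\|\le C$ because $\delta>1$. Stein's lemma therefore gives
$$\mathbb Ek_\lambda=\mathbb E\mu_\lambda\le Cn\lambda.\tag{8}$$

Given a constant $A$, call $\mathcal K$ *regular* if $k\le n/2$, $\ n/A\le\|v\|^2\le An$ and $\|w\|^2\le An$.

**Lemma A.1.** *There are constants $A$ and $\bar\lambda\in(0,1)$ such that w.o.p. $\|X\|\le A$, the radius of $\mathcal P$ is at most $\sqrt{An}$, and $\mathcal K_\lambda$ is regular for all $\lambda\le\bar\lambda$.*

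*Proof.* W.o.p. $\|X\|$, $\|X^+\|$ and $\|y\|/\sqrt n$ are bounded. This bounds the radius. Comparison with $X^+y$ gives $\|b\|_1\le\|X^+y\|_1\le Cn$, and comparison with $0$ gives $\|Xb\|\le2\|y\|$. By Kashin's theorem, w.o.p. every $x\in\ker X$ satisfies $\|x\|\le C\|x\|_1/\sqrt n$. Applying this to $b-X^+Xb$ yields $\|b\|\le C\sqrt n$.

If $k_\lambda>n/2$ for some $\lambda\le\bar\lambda$, then $y$ is within $C\bar\lambda\sqrt n$ of the span of fewer than $n/2$ columns. Given $X$, a Gaussian small ball bound and a union bound show that this has probability at most $2^p(C\bar\lambda)^{n/2}$. This is below $e^{-n}$ for small $\bar\lambda$. Finally, $\|v\|^2\ge|S|/\|X\|^2$. ∎

## B Proof of Theorem 4.2

We begin with an exact change of measure.

**Lemma B.1.** *Let $q=1$ and $a>-1$, or let $q=2$ and $a>0$. Then*
$$Z_{\lambda_1,\dots,\lambda_q}=\det\Big(I+a\sum_\ell P_\ell\Big)\exp\Big\{-a\sum_\ell\mu_\ell-\frac{a^2}{2\sigma^2}\Big\|\sum_\ell r_\ell\Big\|^2\Big\}$$
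*has mean one. For $q=1$ the determinant is $(1+a)^{k_\lambda}$, and for measurable $\phi\ge0$,*
$$\mathbb E[Z_\lambda\,\phi(X,b_\lambda,v_\lambda)]=\mathbb E\,\phi(X,b_{(1+a)\lambda},v_{(1+a)\lambda}).\tag{9}$$

*Proof.* Fix $X$. Each map $y\mapsto r_\ell(y)$ is a projection onto a convex set, so it is monotone and 1-Lipschitz. Thus $\Phi(y)=y+a\sum r_\ell(y)$ is strongly monotone and Lipschitz, hence a bi-Lipschitz bijection. By (6), $Z$ is its Jacobian times the ratio of the Gaussian densities at $\Phi(y)$ and $y$. Under the weight $Z$, the vector $\Phi(y)$ therefore has the original law of $y$. For $q=1$ we have $\Phi(y)=Xb+(1+a)\lambda v$, so $(b,v)$ satisfies the optimality conditions for the response $\Phi(y)$ at the penalty $(1+a)\lambda$. ∎

The next three lemmas are proved in Appendix C.

**Lemma B.2.** *For fixed $\lambda\le\bar\lambda$ and regular $\mathcal K$,*
$$\mathbb E[\|Pv\|^2\mid\mathcal K]\le Ck,\qquad \mathbb E[\|\dot b\|^2\mid\mathcal K]\le\frac{Cn^2}{k+1},\qquad \max_i\mathbb E[\dot b_i^2\mid\mathcal K]\le Cn,$$
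*and $\mathbb P(\|Pv\|<1\mid\mathcal K)\le\mathbb P(\chi_k^2\le C)$.*

An event depending on $\lambda_0$ is said to hold *near zero* if its probability tends to one when $n\to\infty$ and then $\lambda_0\downarrow0$.

**Lemma B.3.** *The limit $(\tau_0,\theta_0)\in(0,\infty)^2$ exists. Put $\bar\mu_\lambda=n\lambda/\theta_0$. For every $\varepsilon>0$, the following holds near zero: for all $\lambda\le\lambda_0$,*
$$\|v_\lambda-v_{\lambda_0}\|+\|b_\lambda-b_{\lambda_0}\|\le\varepsilon\sqrt n,\qquad |\mu_\lambda/\bar\mu_\lambda-1|\le\varepsilon.$$

For $\varepsilon\le1/10$, let $\mathcal R_\lambda$ be the event that $\mathcal K_\lambda$ is regular and $|\mu_\lambda/\bar\mu_\lambda-1|\le\varepsilon$. Let $\mathcal R'_\lambda$ be the same event with $2A$ and $2\varepsilon$ in place of $A$ and $\varepsilon$. On $\mathcal R'_\lambda$ we have $\|r\|^2\le C\lambda\bar\mu_\lambda$. So for $a>-1$, and for all $\lambda$ below a constant depending on $a$ and $\varepsilon$, Lemma B.1 gives
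$$\mathbb E[(1+a)^{k_\lambda};\mathcal R'_\lambda]\le\exp\{(a+3\varepsilon|a|)\bar\mu_\lambda\}.\tag{10}$$

**Lemma B.4.** *Let $J=(\lambda',\lambda'']\subset(0,\bar\lambda]$. Let $\mathcal N_j(J)$ count the knots in $J$ at which $k_\lambda$ rises from $j$ to $j+1$ as $\lambda$ increases. Then*
$$\mathbb E\Big[\mathcal N_j(J);\bigcap_{\lambda\in J}\mathcal R_\lambda\Big]\le Cn^{3/2}\int_J\mathbb P(k_\lambda=j,\ \mathcal R'_\lambda)\,d\lambda.$$

We now isolate the unstable factor in $\hat u_L$. Write
$$\hat u_L=\xi_\lambda u_\lambda,\qquad u_\lambda=\theta_\lambda v_\lambda,\qquad \xi_\lambda=\frac{n\lambda}{\theta_\lambda k_\lambda}=\frac{\theta_0}{\theta_\lambda}\cdot\frac{\bar\mu_\lambda}{k_\lambda}.\tag{11}$$
By (2), $\xi_\lambda\to1$ uniformly on each $[\lambda_0,\lambda_{\max}]$. By (2) and Lemma B.3, both $\|u_\lambda\|^2/n$ and the prediction risk converge to $\tau_\lambda^2$ uniformly on all of $(0,\lambda_{\max}]$. It remains to study $\bar\mu_\lambda/k_\lambda$ for small $\lambda$.

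### B.1 Bounding the extremes

Fix a positive $x\ne1$ with $c\,\mathcal I(x)>1/2$. Let $J_j$ be the set of $\lambda\in(0,\lambda_0]$ with $\bar\mu_\lambda\le x(j+1)$ if $x<1$, and with $\bar\mu_\lambda>xj$ if $x>1$. With $a=1/x-1$, inequality (10) gives $\mathbb P(k_\lambda=j,\mathcal R'_\lambda)\le x^je^{(a+3\varepsilon|a|)\bar\mu_\lambda}$. Integrating,
$$\int_{J_j}\mathbb P(k_\lambda=j,\ \mathcal R'_\lambda)\,d\lambda\le\frac Cn\exp\{-j(\mathcal I(x)-3\varepsilon|x-1|)\}.$$
Take $\varepsilon$ small. By Lemma B.4, the expectation of $\sum_{j\ge K_n-1}\mathcal N_j(J_j)$ on $\bigcap_{\lambda\le\lambda_0}\mathcal R_\lambda$ is at most
$$C\sqrt n\,\exp\{-K_n(\mathcal I(x)-3\varepsilon|x-1|)\}\to0 .$$
By Lemmas A.1 and B.3, none of these knots exists near zero.

Suppose that $x<x_c$, and that some $\lambda\le\lambda_0$ has $k_\lambda=j+1\ge K_n$ and $\bar\mu_\lambda/k_\lambda\le x$. Since $k$ starts at zero and moves in unit steps, it rises from $j$ to $j+1$ at or before $\lambda$. That knot lies in $J_j$, which is excluded. Hence
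$$\min_{\Lambda_n}\xi_\lambda\ge x_c-o_P(1).\tag{12}$$

Now suppose that $c=\infty$ and $x>1$, and that some $\lambda\le\lambda_0/2$ has $k_\lambda=j\ge K_n$ and $\bar\mu_\lambda/k_\lambda\ge x$. By (2), near zero $k_{\lambda_0}>\bar\mu_{\lambda_0/2}\ge j$. So $k$ rises from $j$ to $j+1$ in $(\lambda,\lambda_0]\subset J_j$, which is again excluded. Thus
$$\sup_{\Lambda_n}|\xi_\lambda-1|\xrightarrow{P}0\qquad\text{if }c=\infty.\tag{13}$$

### B.2 Attaining the extremes

Let $c<\infty$ and $x\in(x_c,1)$. Choose $c'>c$ with $c'\mathcal I(x)<1/2$. For a small $\varepsilon>0$, put
$$\bar k=c'\log n,\qquad \lambda_n=x\bar k\theta_0/n,\qquad J=[\lambda_n,\lambda_n(1+n^{-2\varepsilon})],\qquad a=1/x-1.$$
Let $\mathcal E_\lambda$ be the event that $\mathcal K_\lambda$ is regular and
$$|k_\lambda/\bar k-1|\le\varepsilon,\qquad|\mu_\lambda/(x\bar k)-1|\le\varepsilon,\qquad\|P_\lambda v_\lambda\|\ge1.$$
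On $\mathcal E_\lambda$ we have $Z_\lambda\le e^{\bar k(\mathcal I(x)+C\varepsilon)}\le n^{1/2-4\varepsilon}$, provided $\varepsilon$ is small enough. We apply the second moment method to
$$Y=\frac1{|J|}\int_JZ_\lambda\mathbf 1_{\mathcal E_\lambda}\,d\lambda.$$

*First moment.* By (9), $\mathbb E[Z_\lambda;\mathcal E_\lambda]$ is the probability that the solution at $\lambda/x$ meets the conditions of $\mathcal E_\lambda$. By (5), the role of $\mu_\lambda$ is then played by $x\mu_{\lambda/x}+O(n\lambda^2)$. Lemma B.3 gives $\mu_{\lambda/x}/\bar k\to1$ in probability. Then (10), applied with small parameters of both signs, gives $k_{\lambda/x}/\bar k\to1$. Lemma B.2 supplies the last condition. All of this is uniform in $\lambda\in J$, so $\mathbb EY\to1$.

*Close pairs.* Call $\lambda,\lambda'\in J$ close if $|g(\lambda)-g(\lambda')|<n^{-1/2+\varepsilon}$. The function $g$ is monotone, and $|\dot g(\lambda')|\ge1/\lambda_n$ on $\mathcal E_{\lambda'}$ by (6). For each $\lambda$, the set of close $\lambda'$ at which $\mathcal E_{\lambda'}$ holds therefore has measure at most $2\lambda_nn^{-1/2+\varepsilon}=2|J|n^{-1/2+3\varepsilon}$. So close pairs contribute at most $2n^{-\varepsilon}Y$ to $Y^2$.

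*Other pairs.* On $\mathcal E_\lambda\cap\mathcal E_{\lambda'}$, (6) gives $|g(\lambda)-g(\lambda')|\le2An^{1-2\varepsilon}\le n^{1-\varepsilon}$. If the pair is not close, Theorem 4.3 yields $\operatorname{tr}(P_\lambda P_{\lambda'})\le n^{-\varepsilon/2}$. Its exceptional event is negligible, because $Z_\lambda Z_{\lambda'}\le n$ here. A Schur complement computation gives
$$\frac{\det(I+aP_\lambda+aP_{\lambda'})}{(1+a)^{k_\lambda+k_{\lambda'}}}=\det\Big(I-\frac{a^2}{(1+a)^2}P_\lambda P_{\lambda'}P_\lambda\Big)\ge1-\operatorname{tr}(P_\lambda P_{\lambda'}).$$
Also $|r_\lambda^\top r_{\lambda'}|\le Cn\lambda_n^2\to0$. Hence $Z_\lambda Z_{\lambda'}\le(1+o(1))Z_{\lambda,\lambda'}$, and the last variable has mean one by Lemma B.1.

It follows that $\mathbb EY^2\le1+o(1)$, so $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\to1$. If $Y>0$, some $\lambda\in J$ has $k_\lambda\ge(1-\varepsilon)\bar k$, which exceeds $K_n$ for small $\varepsilon$. At this penalty $\xi_\lambda\le x/(1-\varepsilon)+o(1)$. Letting $\varepsilon\downarrow0$ and $x\downarrow x_c$, we obtain
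$$\min_{\lambda\in\Lambda_n,\ \lambda\le(\log n)^2/n}\xi_\lambda\le x_c+o_P(1)\qquad\text{if }c<\infty.\tag{14}$$

The two limits and the uniform statement in Theorem 4.2 follow from (11)–(14). If $x_c\tau_0>\tau_*$, these bounds keep the GCV minimizer away from zero, where (2) applies. If $x_c\tau_0<\tau_*$, they force it to zero. This gives the claims about the risk. ∎

## C Proof of Supporting Lemmas for Appendix B

### C.1 The design given the solutions

Fix $q\in\{1,2\}$ penalties and let $\mathcal K=(\mathcal K_\ell)_{\ell\le q}$. We work where the supports are nonempty and the $v_\ell$ are linearly independent. Put
$$V=\operatorname{span}(v_\ell),\qquad W=(I-\Pi_V)X,\qquad \mathcal D=\prod_\ell\det(X_{S_\ell}^\top X_{S_\ell}).$$
The matrix $\Pi_VX$ is a function of $\mathcal K$.

For fixed $w_\ell$, let $\Gamma$ be the conditional covariance of $x\sim\mathcal N(0,I_p/n)$ given $(e-x^\top w_\ell)_{\ell\le q}$, where $e\sim\mathcal N(0,\sigma^2)$ is independent of $x$. Let $\mathbb G$ denote the law, and the expectation, under which $W$ has i.i.d. $\mathcal N(0,\Gamma)$ rows in an orthonormal basis of $V^\perp$. For $q=1$ we have $\Gamma=(nI+ww^\top/\sigma^2)^{-1}$.

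**Lemma C.1.** *Given $\mathcal K$, the matrix $W$ has density $\mathcal D/\mathbb G[\mathcal D]$ with respect to $\mathbb G$. For $q=1$, on the event of a given support and sign vector, $(b_S,v,z_{S^c})$ has density*
$$f\propto\|v\|^{-p}\exp\Big\{-\frac{n\|z\|^2}{2\|v\|^2}-\frac{(z^\top w+\lambda\|v\|^2)^2}{2\sigma^2\|v\|^2}\Big\}\Big(1+\frac{\|w\|^2}{n\sigma^2}\Big)^{-\frac{n-1}2}\,\mathbb G[\mathcal D]\tag{15}$$
*on the set where $b_S$ has those signs and $\|z_{S^c}\|_\infty<1$.*

*Proof.* Fix supports $S_\ell$ and vectors $s_\ell\in\mathbb R^{S_\ell}$. Define a candidate $b_\ell$, supported on $S_\ell$, by $X_{S_\ell}^\top(y-Xb_\ell)=\lambda_\ell s_\ell$, and form $\mathcal K$ from the candidates. When the $s_\ell$ are sign vectors, whether the candidates are the Lasso solutions depends only on $\mathcal K$. So it suffices to prove the claims for the candidates.

First let the $s_\ell$ be random, independent of everything else, with densities $\rho_\ell$. Change variables from $s_\ell$ to $b_\ell$. The density of $(X,\epsilon,(b_\ell))$ is proportional to
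$$\mathcal D\cdot\prod_\ell\rho_\ell(X_{S_\ell}^\top v_\ell)\cdot\{\text{Gaussian density of }(X,\epsilon)\}.$$
Fix the $b_\ell$ and consider the Gaussian factor alone. Given the vectors $r_\ell=\epsilon-Xw_\ell$, the rows of $X$ are independent with covariance $\Gamma$, and the mean of $X$ has its columns in $V$. Thus $W$ has law $\mathbb G$ and is independent of $\Pi_VX$. The factors $\rho_\ell$ depend only on $\mathcal K$, which proves the first claim for random $s_\ell$.

For $q=1$, the map $(v,b_S)\mapsto(y,s)=(X_Sb_S+\lambda v,\ X_S^\top v)$ has Jacobian $\lambda^k\mathcal D$. For fixed $v$, write $X=vz^\top/\|v\|^2+W$. Under the law of the design, $z\sim\mathcal N(0,\|v\|^2I/n)$ is independent of $W$. Moreover,
$$\|\epsilon\|^2=(z^\top w+\lambda\|v\|^2)^2/\|v\|^2+\|Ww\|^2.$$
Integrating out $W$ shows that $(b_S,v,z)$ has density $\rho(z_S)f$, with $f$ not depending on $\rho$.

Finally, let each $\rho_\ell$ converge to a point mass at a sign vector. For fixed $(X,y)$, the candidates are continuous in $s_\ell$. The function $f$ is continuous, and the claimed conditional law is weakly continuous, on the open set where the $v_\ell$ are independent, the $b_\ell$ are distinct and $\mathbb G[\mathcal D]>0$. Both identities pass to the limit against continuous test functions compactly supported in this set.

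This set contains every candidate with independent $v_\ell$. Indeed, for $q=2$, $r_1\ne r_2$ gives $b_1\ne b_2$. The only restriction on the support of $\mathbb G$ is $W(b_1-b_2)=0$ when $q=2$. The actual $W$ satisfies it and has $\mathcal D>0$, so $\mathbb G[\mathcal D]>0$. ∎

### C.2 Proof of Lemma B.2

For regular $\mathcal K$, the matrix $n\Gamma$ is a rank one perturbation of the identity, with spectrum in $[1/C,1]$. Put $e=z_S/\sqrt{|S|}$ and $\varrho=\sqrt{|S|}/\|v\|\in[1/C,C]$. Let $W'$ be the restriction of $X_S$ to $e^\perp$. Under $\mathbb G$ it is a centered $(n-1)\times(n-k-1)$ Gaussian matrix, whose row covariance we call $\Gamma'$. Gaussian regression gives
$$X_Se=\varrho\,v/\|v\|+W'\gamma+\zeta,$$
where $\|\gamma\|\le C$, and $\zeta\sim\mathcal N(0,\omega I_{v^\perp})$ is independent of $W'$ with $n\omega\in[1/C,1]$.

Let $\zeta^\perp$ be the component of $\zeta$ orthogonal to the range of $W'$. Then $U=\|\zeta^\perp\|^2\sim\omega\chi^2_k$ is independent of $(W',W'^+\zeta)$. The range of $X_S$ is the orthogonal sum of the range of $W'$ and the line through $\varrho v/\|v\|+\zeta^\perp$. Consequently,
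$$\mathcal D=\det(W'^\top W')(\varrho^2+U),\qquad\|Pv\|^2=\frac{\|v\|^2U}{\varrho^2+U},\qquad\dot b_S=-\frac{\varrho\|v\|}{\varrho^2+U}(e-\gamma-W'^+\zeta).\tag{16}$$

Weighting by $\mathcal D$ increases $U$ stochastically and gives $\mathbb E[\|Pv\|^2\mid\mathcal K]=\|v\|^2k\omega/(\varrho^2+k\omega)$. This proves both claims about $Pv$.

The same weight makes $W'^\top W'$ a Wishart matrix with $n+1$ degrees of freedom, so its inverse has mean $\Gamma'^{-1}/(k+1)$. Given $W'$ and $U$, we still have $W'^+\zeta\sim\mathcal N(0,\omega(W'^\top W')^{-1})$. Its second moment matrix is therefore at most $CI/(k+1)$, which proves both claims about $\dot b$. ∎

We also record that
$$\mathbb G[\mathcal D]=\frac{(n-1)!}{k!}\det(\Gamma')(\varrho^2+k\omega).\tag{17}$$
For fixed $k$, this varies by at most a constant factor over regular $\mathcal K$. It does not depend on $z_{S^c}$.

### C.3 Proof of Lemma B.3

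By (6), (8) and Lemma B.2, the expectation of $g(0+)-g(\lambda_0)$ on the event of Lemma A.1 is at most
$$C\int_0^{\lambda_0}\mathbb Ek_\lambda\,\frac{d\lambda}\lambda\le Cn\lambda_0.$$
Together with (7), this proves the claim for $v$.

For fixed $\lambda\le\bar\lambda$, Lemma B.1 with $a=\pm n^{-1/4}$ and Markov's inequality give $k_\lambda-\mu_\lambda=O_P(n^{3/4})$. By (2), then, $\epsilon^\top v_\lambda/n\to\sigma^2/\theta_\lambda$ and $\|v_\lambda\|/\sqrt n\to\tau_\lambda/\theta_\lambda$. The claim for $v$ shows that both limits are Cauchy as $\lambda\downarrow0$. Lemma A.1 gives $\sigma\le\tau_\lambda\le C$ and $\tau_\lambda/\theta_\lambda\in[1/C,C]$. Hence $(\tau_0,\theta_0)$ exists in $(0,\infty)^2$. The claim for $\mu$ follows from $\mu_\lambda/\bar\mu_\lambda=\theta_0\,\epsilon^\top v_\lambda/(n\sigma^2)$.

Now use (10) with $a=-1/2$ and $\varepsilon=1/10$. It gives $\mathbb P(k_\lambda\le\bar\mu_\lambda/4,\ \mathcal R_\lambda)\le e^{-\bar\mu_\lambda/6}$, and so $\mathbb E[(k_\lambda+1)^{-1/2};\mathcal R_\lambda]\le C(n\lambda)^{-1/2}$. By Lemma B.2,
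$$\mathbb E\int_0^{\lambda_0}\|\dot b_\lambda\|\mathbf 1_{\mathcal R_\lambda}\,d\lambda\le C\sqrt{n\lambda_0}.$$
Near zero, $\mathcal R_\lambda$ holds for all $\lambda\le\lambda_0$. This proves the claim for $b$. ∎

### C.4 Proof of Lemma B.4

Let $i\in S$. Vary $|b_i|$ over $(0,1/(1+|\beta_i|))$, keeping its sign and the other arguments of $f$ fixed. Then $\|w\|^2$ and $z^\top w$ change by $O(1)$. A point of $\mathcal R_\lambda$ therefore stays in $\mathcal R'_\lambda$, and by (15) and (17), $f$ changes by a bounded factor. So for small $\nu>0$,
$$\mathbb P(0<|b_i|<\nu,\ k_\lambda=j,\ \mathcal R_\lambda)\le C\nu(1+|\beta_i|)\,\mathbb P(k_\lambda=j,\ \mathcal R'_\lambda).$$
Just before each counted knot, we have $k_\lambda=j$ and some coefficient tends linearly to zero. Hence, on $\bigcap_J\mathcal R_\lambda$,
$$\mathcal N_j(J)\le\liminf_{\nu\downarrow0}\frac1\nu\sum_i\int_J|\dot b_i|\,\mathbf 1\{0<|b_i|<\nu,\ k_\lambda=j,\ \mathcal R_\lambda\}\,d\lambda.$$
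The indicators are functions of $\mathcal K_\lambda$. The result follows from Fatou's lemma, the bound $\mathbb E[|\dot b_i|\mid\mathcal K]\le C\sqrt n$, and $\sum_i(1+|\beta_i|)\le Cn$. ∎

## D Proof of Theorem 4.3

We use the notation of Section C.1. Let $\mathcal L=\operatorname{span}(w_\ell,z_\ell:\ell\le q)$, which has dimension at most 4. If $x\perp\mathcal L$, then $\Pi_VXx=0$ and $\Gamma x=x/n$. This has the following consequence.

(∗) *For any subspace $E\perp\mathcal L$, under $\mathbb G$ the map $X|_E:E\to V^\perp$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $X|_{E^\perp}$.*

### D.1 Removing the determinant

**Lemma D.1.** *For any event $\mathcal A$, $\mathbb P(\mathcal A\mid\mathcal K)\le n^C\,\mathbb G(\mathcal A)^{1/2}$.*

*Proof.* For one support $S$, apply Gram–Schmidt starting with $E=\mathbb R^S\cap\mathcal L^\perp$. By (∗) and rotation invariance in $V^\perp$, the determinant $\det(X_S^\top X_S)$ is a product of independent factors. These are variables $\chi_d^2/n$ with distinct $d\in[1,n]$, and the Gram determinant $H$ of at most four projected columns.

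We have $\|\chi_d^2\|_4\le e^{C/d}\exp(\mathbb E\log\chi_d^2)$. The variable $H$ is distributed as a nonzero polynomial of degree at most 8 in Gaussian variables. For such polynomials, $\mathbb P(|H|\le t\|H\|_4)\le Ct^{1/8}$ in every dimension (Carbery and Wright, 2001). Hence $\|H\|_4\le C\exp(\mathbb E\log H)$.

Multiplying these bounds, and then using the inequalities of Hölder and Jensen,
$$\mathbb G[\mathcal D^2]\le n^C\exp(2\,\mathbb G[\log\mathcal D])\le n^C\,\mathbb G[\mathcal D]^2 .$$
Lemma C.1 and Cauchy–Schwarz finish the proof. ∎

### D.2 The polytope near a solution

Let $\lambda\le(\log n)^2/n$. For regular $\mathcal K$, (5) gives $|\mu|+\|r\|^2\le Cn\lambda$. Lemma B.1 with $a=1$ then shows that $k_\lambda\le(\log n)^3$ w.o.p.

**Lemma D.2.** *W.o.p. the following hold for all integers $M\ge(\log n)^2$.*

*(a) At most $M$ indices $i\notin S$ have $1-|z_i|\le M/(Cn)$.*

*(b) If $M\le n/C$, there are sets $J_+,J_-\subset S^c$ of size $M$ such that $1-|z_i|\le CM/n$ and $\pm z_i\beta_i\ge0$ on $J_\pm$.*

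*Proof.* Condition on a regular $(b,v)$. By (15), the conditional density of $z_i$ on $(-1,1)$, given the other coordinates, has logarithmic derivative at most $C(1+|\beta_i|)$ in absolute value. This density is therefore at most $C(1+|\beta_i|)$. It is also bounded below when $|\beta_i|\le C_0$, which for large $C_0$ is the case for at least $(p-n)/2$ inactive indices. Each count is thus stochastically bounded, in the required direction, by a sum of independent Bernoulli variables. Chernoff's bound gives failure probability $e^{-M/C}$, and we sum over $M$. ∎

**Lemma D.3.** *W.o.p. the following holds for every $v'\in\mathcal P$. With $\Delta=v'-v$ and $m=1+\#\{i\in S:X_i^\top\Delta\ne0\}$,*
$$\|\Delta\|\lesssim m/\sqrt n,\qquad|v^\top\Delta|\lesssim\sqrt m\,\|\Delta\|.$$

*Proof.* For $m>n/(\log n)^5$, both bounds follow from Lemma A.1. For smaller $m$, condition on a regular $\mathcal K$ that satisfies $k\le(\log n)^3$ and Lemma D.2. By Lemma D.1 we may work under $\mathbb G$.

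Fix $T\subset S$ with $|T|=m-1$. Put $N=\ker X_{S\setminus T}^\top$ and $M=\lceil m(\log n)^4\rceil$. Then $\dim N=k+m-1\le M/\log n$ and $M=o(n)$. Formula (16), applied to $S\setminus T$, shows that
$$\|\Pi_Nv\|^2\le CM\tag{18}$$
except with probability $e^{-M/C}$.

Given $W_S$, each row of $W_{S^c}$ has mean proportional to $w_{S^c}=-\beta_{S^c}$ and covariance $(nI+\beta_{S^c}\beta_{S^c}^\top/\sigma^2)^{-1}$. We may therefore write
$$X_i=G_i/\sqrt n+\beta_i\psi+z_iv/\|v\|^2\qquad(i\notin S),$$
where the $G_i$ are i.i.d. standard Gaussian in $v^\perp$ and independent of $W_S$, and $\psi$ is some random vector. Let $s_i=\operatorname{sign}(z_i)$. Except with probability $e^{-M/C}$, for both signs,
$$\frac1M\sum_{i\in J_\pm}(s_iG_i^\top u)_+\ge\frac{\|u\|}5\qquad\text{for all }u\in\Pi_{v^\perp}N.\tag{19}$$
Indeed, for a unit vector $u$ the left side has mean $1/\sqrt{2\pi}$. Its largest deviation over the unit sphere has expectation at most $C\sqrt{\dim N/M}=o(1)$, by symmetrization and contraction. That deviation is an $M^{-1/2}$-Lipschitz function of the $G_i$, so Gaussian concentration applies. Since there are at most $n^m$ sets $T$, (18) and (19) hold w.o.p. for all $T$ and $m$ at once.

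Given $v'$, take $T=\{i\in S:X_i^\top\Delta\ne0\}$, so that $\Delta\in N$. The second claim is then (18), which also gives $\|\Pi_{v^\perp}\Delta\|\ge\|\Delta\|/2$. Choose the set $J_\pm$ on which $s_i\beta_i\psi^\top\Delta\ge0$. By (19), some $i$ in this set satisfies
$$s_iX_i^\top\Delta\ge\frac{\|\Delta\|}{10\sqrt n}-\frac{|v^\top\Delta|}{\|v\|^2}\ge\frac{\|\Delta\|}{20\sqrt n}.$$
Since $v'\in\mathcal P$, the left side is at most $1-|z_i|\le CM/n$. This proves the first claim. ∎

### D.3 Completing the proof

*Step 1: the two solutions differ in many constraints.* Work on the events of Lemma A.1 and of Lemmas D.2 and D.3 at $\lambda_1$, with $k_1,k_2\le(\log n)^3$. Assume the bounds on $g(\lambda_1)-g(\lambda_2)$ in the theorem. Put
$$\Delta=v_2-v_1,\qquad T_\ell=\{i\in S_\ell:X_i^\top\Delta\ne0\},\qquad m=1+|T_1|.$$
By Lemma D.3,
$$n^{-1/2+\varepsilon}\le g(\lambda_1)-g(\lambda_2)\le2|v_1^\top\Delta|\lesssim m^{3/2}/\sqrt n,$$
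so $m\gtrsim n^{2\varepsilon/3}$. Since $S_1\setminus T_1=S_2\setminus T_2$, we have $|T_2|=(1+o(1))m$.

For $i\in T_2$, the value $|X_i^\top\Delta|$ equals 2 if $i\in S_1$, and is at least $1-|z_{1i}|$ otherwise. Lemma D.2(a) with $M=\lfloor m/4\rfloor$ therefore gives
$$\|X_{S_2}^\top\Delta\|^2\ge m^3/(Cn^2).\tag{20}$$
By (7), the left side is at most $Cn^{1-\varepsilon}$, so $m\le Cn^{1-\varepsilon/3}$. The number of common active indices that change sign is at most $\|X^\top\Delta\|^2\lesssim m^2/n$, which is $o(m)$. Hence
$$|S_1\setminus S_2|\ge m/2\gtrsim n^{2\varepsilon/3}.\tag{21}$$

The vectors $v_1$ and $v_2$ are distinct and share a tight constraint, so they are linearly independent. Write $u\in V$ as $a_1v_2/\|v_2\|+a_2\Delta/\|\Delta\|$. On the at least $n/2$ indices of $S_2\setminus T_2$, we have $|X_i^\top u|=|a_1|/\|v_2\|$. This gives $|a_1|\le C\|X_{S_2}^\top u\|$. By the triangle inequality, $|a_2|\,\|X_{S_2}^\top\Delta\|/\|\Delta\|\le C\|X_{S_2}^\top u\|$ as well. Using (20) and $\|\Delta\|\lesssim m/\sqrt n$, we obtain
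$$\|u\|\lesssim\sqrt{n/m}\,\|X_{S_2}^\top u\|\qquad\text{for all }u\in V.\tag{22}$$

*Step 2: the differing columns separate the residual spaces.* Properties (21) and (22), and the bounds on $k_\ell$, depend only on $\mathcal K=(\mathcal K_1,\mathcal K_2)$. Condition on such a $\mathcal K$ and, by Lemma D.1, work under $\mathbb G$.

Let $E_0$, $E_1$ and $E_2$ consist of the vectors orthogonal to $\mathcal L$ that are supported on $S_1\cap S_2$, $S_1\setminus S_2$ and $S_2\setminus S_1$, respectively. Inside $V^\perp$, let $N_0$ be the orthogonal complement of $XE_0$, and let $N_\ell$ be that of $X(E_0\oplus E_\ell)$ for $\ell=1,2$. Then $\dim N_0\ge m/2-2$ and $\dim N_\ell\le k_\ell+6$. By (∗), given $N_0$, the spaces $N_1$ and $N_2$ are independent uniformly distributed subspaces of $N_0$. So w.o.p.
$$\|\Pi_{N_1}\Pi_{N_2}\|\lesssim m^{-1/2}.\tag{23}$$

The orthogonal complement of $E_0\oplus E_2$ in $\mathbb R^{S_2}$ has dimension at most 8. The restriction of $W$ to it is independent of $N_2$ and has centered Gaussian entries of variance at most $1/n$. Also $\Pi_{N_2}W$ vanishes on $E_0\oplus E_2$. So w.o.p.
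$$\|\Pi_{N_2}W_{S_2}\|\lesssim n^{-1/2}.\tag{24}$$

Let $u_\ell$ be a unit vector in the range of $P_\ell$. Its component $u_\ell'$ in $V^\perp$ lies in $N_\ell$. The equation $X_{S_2}^\top u_2=0$ reads $X_{S_2}^\top\Pi_Vu_2=-W_{S_2}^\top u_2'$. By (22) and (24), $\|\Pi_Vu_2\|\lesssim m^{-1/2}$. With (23), this gives
$$|u_1^\top u_2|\le\|\Pi_Vu_2\|+|u_1'^\top u_2'|\lesssim m^{-1/2}.$$
Therefore $\operatorname{tr}(P_1P_2)\le k_1\|P_1P_2\|^2\lesssim n^{-2\varepsilon/3}$, which is below $n^{-\varepsilon/2}$ for large $n$. ∎

## E Proof of Main Results

### E.1 Proof of Theorem 4.1

*The estimate as a mixture.* Let $\mathsf q$ be the symmetric bilinear form on pairs $(b,u)\in\mathbb R^p\times\mathbb R^n$ whose quadratic form is
$$\big(\|b+X^\top u\|^2-(p/n)\|u\|^2\big)/n .$$
Put $e_L=(b_\lambda,u_\lambda)$, $e_R=(\hat\beta_R,\hat u_R)$ and $e_0=(b_\lambda,0)$. By (11), $\hat Q$ is the value of this quadratic form at
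$$s\,e_L+(1-\alpha)e_R+t\,e_0,\qquad s=\alpha\xi_\lambda,\quad t=\alpha-s.\tag{25}$$
Thus an error in $k_\lambda$ mixes the uncorrected Lasso into the ensemble with weight $t$.

By (3), polarization and Lemma B.3, each of $\mathsf q(e_L,e_L)$, $\mathsf q(e_L,e_R)$ and $\mathsf q(e_R,e_R)$ tends to $Q$, uniformly in $\lambda\in(0,\lambda_{\max}]$ and $\lambda_R$. The terms involving $e_0$ are bounded. Hence $\hat Q\to Q$ uniformly wherever $t\to0$. The sample variance of $y$ tends to $Q+\sigma^2$, so (i) follows from (13).

*The selected parameters.* By the same argument, the Gram matrix of $(u_\lambda,\hat u_R)/\sqrt n$ converges uniformly, and all entries of its limit are at least $\sigma^2$. So $\hat\tau_C^2=(1+o_P(1))F(s,\alpha,\lambda,\lambda_R)$ uniformly. In particular, the selected value $\hat s$ is tight.

Let $(s,\alpha,\lambda,\lambda_R)$ be a subsequential limit in law of the selected parameters. Almost surely it has four properties:

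- $s\ge\alpha x_c$, by (12).
- $s=\alpha$ if $\lambda>0$, by (2).
- $F\le\Psi_*$, by comparison with fixed positive penalties, which lie in $\Lambda_n$ with probability tending to one.
- $F\le\Psi(x_c)$ if $c<\infty$, by (14).

The function $F$ is strictly increasing in $s\ge0$, and it is at least $\Psi_*$ at $s=\alpha$. Hence $t=\alpha-s\ge0$.

*Part (ii).* Here $x_c>x_*$. If $t>0$, then $\lambda=0$ and $\alpha>0$, so $s>\alpha x_*$. This gives $F>\Psi(x_*)\ge\Psi_*$, a contradiction. Therefore $\hat t\to0$ in probability, and $\hat h^2$ is consistent.

*Part (iii).* Here $\Psi(x_c)<\Psi_*$. Since $F$ is Lipschitz in $s\in[0,1]$, we get $t\ge t_0$ for a constant $t_0>0$. In particular $\lambda=0$, so $\hat\lambda\to0$ in probability.

At the selected parameters, (2) and Lemma B.3 give $\mathsf q(e_0,e_0)\to Q_0$, and
$$\mathsf q(e_0,e_L)=(\|b_\lambda\|^2+\theta_\lambda\|b_\lambda\|_1)/n\ge Q_0-o_P(1).$$
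For the ridge term, write $r_R=\lambda_R(XX^\top+\lambda_RI)^{-1}y$. Then $\hat\beta_R^d=a_RX^\top r_R$, where $a_R=1/\lambda_R+n/k_R$ is positive and bounded. Hence
$$n\,\mathsf q(e_0,e_R)=\beta^\top\hat\beta_R^d+a_R(\epsilon-r_\lambda)^\top r_R.$$
We have $\|r_\lambda\|=o_P(\sqrt n)$ at the selected penalty. Also
$$\epsilon^\top r_R\ge\lambda_R\,\epsilon^\top(XX^\top+\lambda_RI)^{-1}X\beta .$$
The right side is $O_P(\sqrt n)$ for each $\lambda_R$ and is $O_P(n)$-Lipschitz in $\lambda_R$, so it is uniformly $o_P(n)$. By (3), $\mathsf q(e_0,e_R)\ge Q-o_P(1)$.

The weights in (25) sum to one and are nonnegative with probability tending to one. When $Q_0>Q$, it follows that
$$\hat Q\ge Q+t_0^2(Q_0-Q)-o_P(1).$$
Since $h^2<1$, a positive bias survives the clipping.

*Part (iv).* Here $F\le\Psi(0)=0$, which forces $s=0$, $\alpha=1$ and $\lambda=0$. By (25), $\hat Q\to Q_0$ in probability. ∎

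### E.2 Proof of Corollary 4.1

Sufficiency is Theorem 4.1(i). Conversely, suppose that $K_n/\log n\to c<\infty$ along a subsequence. Since $\Psi(x)\le x^2\tau_0^2$ and $\Psi_*\ge\sigma^2$, we have $x_*\ge\sigma/\tau_0$ in every model. Take $\beta=0$. By (4), $Q_0>0=Q$, and $\sigma/\tau_0\to1$ as $\delta\to\infty$. So $c_*>c$ for large $\delta$, and Theorem 4.1(iii) shows that HEDE is inconsistent along the subsequence. ∎
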